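\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Eh}{\widehat{\mathcal{E}}}

\title{A One-Inequality Proof of the Convergence of\\ Multicalibration Gradient Boosting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multicalibration gradient boosting repeatedly corrects a predictor with weak learners that see its current output. The main theorem of Haimovich, Linder, Perini, Tax and Vojnovi\'c states that the smallest of the first $T$ corrections has size $O(1/\sqrt T)$, up to the error of the boosting oracle. Their proof combines two first-order estimates, one from smoothness and one from strong convexity. We obtain the whole theorem, with the same constants, by applying the definition of strong convexity once per round and summing. This uses neither gradients nor the descent lemma, and shows that the smoothness assumption can be dropped and the step-size condition $\eta\le m/(2L)$ weakened to $\eta\le 1/2$. A second application of the definition covers every $\eta\in(0,1]$ and gives the optimal constant for an exact oracle.
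\end{abstract}

\section{Introduction}
A predictor is multicalibrated if its residuals are uncorrelated with a family of tests that may depend on both the input and the prediction \citep{hebert2018}. A practical way to approach this property is to append the prediction to the features and run gradient boosting \citep{jin2025}. The MCGrad algorithm of \citet{tax2025} repeats this operation over several rounds.

The available corrections change in every round, so it is not obvious that they die out. \citet[Theorem~4.1]{haimovich2026} proved that they do, at rate $O(1/\sqrt T)$ in the best of $T$ rounds. They assume a sufficiently accurate oracle, a loss that is $L$-smooth and $m$-strongly convex along the updates, and a step size $\eta\le m/(2L)$.

\textbf{Tangents versus Chords.} Their proof compares the loss with its tangent at the current predictor $f_t$. From that viewpoint, strong convexity gives lower bounds, and an upper bound on the next loss has to come from smoothness. But the next predictor lies \emph{between} $f_t$ and the predictor proposed by the oracle. Up to the oracle error, neither endpoint has a larger loss than $f_t$, and a strongly convex function lies below its chord by an amount quadratic in the distance between the endpoints. Strong convexity therefore supplies the upper bound by itself.

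In this paper, we turn this observation into a complete proof (Theorem~\ref{thm:main}; the proof is in Appendix~\ref{app:main}). We also give short proofs of the two results that accompany the original theorem: a better constant for an exact oracle, and the $O(1/\sqrt T)$ rate for the empirical multicalibration error. The main proof depends on neither.

\section{Related Work}
\textbf{Multicalibration via Boosting.} The use of the loss as a potential, which falls whenever a calibration violation is repaired, goes back to \citet{hebert2018}; see also \citet{globus2023}. \citet{tax2025} bound the multicalibration error in terms of the gap between successive predictions, and \citet{haimovich2026} prove that this gap vanishes. Theirs is the closest work, and the only earlier proof of the theorem that we know.

Two later papers treat neighboring questions. \citet{ye2026} study boosting driven by an auditor and obtain excess-risk rates under smoothness conditions. \citet{globus2026} study feature augmentation with the squared loss, full steps, and a rule that stops when the loss improves too little. They bound the number of rounds and the multicalibration error of the output.

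\textbf{Analysis of Averaged Iterations.} Combining smoothness with strong convexity is customary in the analysis of gradient boosting \citep{grubb2011,lu2020}. Our argument instead follows the classical analysis of the Krasnosel'ski\u{\i}--Mann iteration \citep{groetsch1972}, in the Hilbert-space form presented by \citet[Chapter~5]{bauschke2011}. There, averaging with weight $\eta$ lowers the squared distance to a fixed point by at least $\eta(1-\eta)$ times the squared residual, and these decreases telescope. We use the same mechanism with the training loss in place of the squared distance.

\section{Preliminaries and Problem Setup}\label{sec:prelim}
\textbf{The Boosting Iteration.} Fix data $(x_i,y_i)\in\R^d\times\R$, $i=1,\dots,n$, and identify a predictor with its vector of values $f\in\R^n$. The training loss is $V(f)=\sum_i\ell(y_i,f_i)$. As in \citet[Appendix~A.1]{haimovich2026}, the loss is non-negative. Weak learners $b_1,\dots,b_p:\R^d\times\R\to\R$ define the matrix $B(f)\in\R^{n\times p}$ with entries $b_j(x_i,f_i)$. In round $t$ an oracle returns $\theta_t\in\R^p$, and for a step size $\eta\in(0,1]$ the algorithm sets
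\begin{equation}\label{eq:update}
h_t=B(f_t)\theta_t,\qquad f_{t+1}=f_t+\eta h_t=(1-\eta)f_t+\eta(f_t+h_t).
\end{equation}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix.

\textbf{Strong Convexity and Smoothness.} For $m>0$, the function $V$ is \emph{$m$-strongly convex} on a convex set $S$ if, for all $u,v\in S$ and $\tau\in[0,1]$,
\begin{equation}\label{eq:chord}
V\big((1-\tau)u+\tau v\big)\le(1-\tau)V(u)+\tau V(v)-\frac m2\,\tau(1-\tau)\|u-v\|^2 .
\end{equation}
For $L>0$, it is \emph{$L$-smooth} on $S$ if $\nabla V$ exists and is $L$-Lipschitz on $S$. As usual, $m\le L$ whenever both properties hold on a segment of positive length.\footnote{For differentiable $V$, \eqref{eq:chord} is equivalent to the tangent form $V(v)\ge V(z)+\nabla V(z)^\top(v-z)+\frac m2\|v-z\|^2$ for $v,z\in S$. To get \eqref{eq:chord}, put $z=(1-\tau)u+\tau v$ and average the tangent forms for $u$ and $v$ with weights $1-\tau$ and $\tau$. For the converse, subtract $V(u)$ in \eqref{eq:chord}, divide by $\tau$, and let $\tau\downarrow0$. Adding two tangent forms gives $m\|u-v\|^2\le(\nabla V(u)-\nabla V(v))^\top(u-v)\le L\|u-v\|^2$, whence $m\le L$. We use this only to check that the original hypotheses imply ours.}

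\section{Main Results}
We state the convergence theorem first and its two companions afterwards. Appendix~\ref{app:proofs} contains the proofs.

\textbf{Proof Technique and What Is New.} To show that the loss is nearly monotone, \citet{haimovich2026} already apply ordinary convexity to the average in \eqref{eq:update}. To bound the gaps they start a second argument. It invokes the descent lemma at $f_{t+1}$ and the tangent form of strong convexity at $f_t+h_t$, and eliminates $\nabla V(f_t)^\top h_t$ between the two (their Eqs.~(9)--(15)). Our contribution is to notice that keeping the last term of \eqref{eq:chord} in the first argument makes the second unnecessary, together with its smoothness assumption.

The original hypotheses are as follows. Each is imposed in every round under consideration: for $t<T$ in finite-time bounds, and for all $t$ in statements about limits.
\begin{itemize}
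\item[(A1)] \textbf{Smoothness.} On the segment from $f_t$ to $f_{t+1}$, $V$ is $L$-smooth.
\item[(A2)] \textbf{Strong convexity.} On the segment from $f_t$ to $f_t+h_t$, $V$ is $m$-strongly convex.
\item[(A3)] \textbf{Inexact oracle.} With a tolerance $\epsilon_t\ge0$, every competitor $\theta\in\R^p$ satisfies
\[
V(f_t+h_t)\le V\big(f_t+B(f_t)\theta\big)+\epsilon_t .
\]
\end{itemize}

\subsection{The Convergence Theorem}
The following statement contains Theorem~4.1 of \citet{haimovich2026}. The alternative hypothesis $\eta\le1/2$ in part~2 is what the shorter proof adds.

\begin{theorem}[Convergence of the Prediction Gap]\label{thm:main}
Let the iteration \eqref{eq:update} satisfy (A2) and (A3).
\begin{enumerate}
\item \textbf{Nearly Monotone Loss:} in every round, $V(f_{t+1})\le V(f_t)+\epsilon_t$.
\item \textbf{Vanishing Gap:} suppose also that (A1) holds and $\eta\le m/(2L)$, or merely that $\eta\le1/2$. Then (a) $\sum_{t=0}^\infty\epsilon_t<\infty$ implies $\|f_{t+1}-f_t\|\to0$, and (b) for $T\ge1$,
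\begin{align}
\frac1T\sum_{t=0}^{T-1}\|f_{t+1}-f_t\|^2&\le\frac{4\eta}{m}\left(\frac{V(f_0)}{T}+\frac{\eta}{T}\sum_{t=0}^{T-1}\epsilon_t\right),\label{eq:avg}\\
\min_{0\le t\le T-1}\|f_{t+1}-f_t\|&\le\sqrt{\frac{4\eta V(f_0)}{mT}}+\sqrt{\frac{4\eta^2}{mT}\sum_{t=0}^{T-1}\epsilon_t}.\label{eq:min}
\end{align}
\end{enumerate}
\end{theorem}

The step size thus need not shrink with the ratio $m/L$. This matters for the log-loss, where $m$ is exponentially small in the largest absolute logit on the segments in (A2).

\emph{Proof idea.} Take $\tau=\eta$ in \eqref{eq:chord}, take $\theta=0$ in (A3), and sum over rounds (Appendix~\ref{app:main}).

\subsection{Additional Results from Other Competitors}
\textbf{Large Steps and Exact Oracles.} For $\epsilon_t=0$, \citet{haimovich2026} use a further argument, based on first-order optimality, to replace the constant $4$ by $2$ when $\eta\le m/L$. The next result includes this refinement and needs no smoothness.

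\begin{proposition}[All Step Sizes]\label{prop:all}
Under (A2) and (A3), for all $\eta\in(0,1]$ and $\tau\in(0,1)$,
\begin{equation}\label{eq:all}
\sum_{t=0}^{T-1}\|f_{t+1}-f_t\|^2\le\frac{2\eta}{m(1-\eta+\tau)}\left(V(f_0)+\frac{\eta}{1-\tau}\sum_{t=0}^{T-1}\epsilon_t\right).
\end{equation}
If every $\epsilon_t$ is zero, the left side is at most $\frac{2}{2-\eta}\cdot\frac{\eta V(f_0)}{m}$. For each $\eta$, the factor $\frac{2}{2-\eta}\le2$ is the smallest that is valid for all instances and all $T$.
\end{proposition}

For the squared loss, the factor $2-\eta$ already appears in the projection identities of \citet[Appendices~A.7--A.8]{haimovich2026}.

\textbf{The Multicalibration Error.} Given a link function $\phi$, applied coordinatewise, and the label vector $\mathbf y$, the empirical multicalibration error is $\Eh(f)=\frac1nB(f)^\top(\mathbf y-\phi(f))$. \citet{haimovich2026} derive its rate from the rate for the gap. It can also be bounded directly, using smoothness but not strong convexity.

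\begin{proposition}[Rate for the Multicalibration Error]\label{prop:mce}
Let $V$ be convex and $L$-smooth on $\R^n$, with $\nabla V(f)=\phi(f)-\mathbf y$. Assume (A3), and let $M>0$ satisfy $\|B(f_t)\|\le M$ for $t<T$. Then, for all $\eta\in(0,1]$,
\[
\frac1T\sum_{t=0}^{T-1}\|\Eh(f_t)\|^2\le\frac{2LM^2}{n^2}\left(\frac{V(f_0)}{\eta T}+\frac1T\sum_{t=0}^{T-1}\epsilon_t\right).
\]
\end{proposition}

This covers the squared loss ($L=1$) and the log-loss ($L=1/4$), the latter with no bound on the logits.

\emph{Proof ideas.} Only the competitor in (A3) changes. Proposition~\ref{prop:all} uses $\tau\theta_t$ (Appendix~\ref{app:all}), and Proposition~\ref{prop:mce} uses a gradient step (Appendix~\ref{app:mce}). The second choice is the standard way to convert a calibration violation into a loss decrease; compare \citet{hebert2018}, \citet[Lemma~A.2]{haimovich2026} and \citet{globus2026}.

\section{Conclusion}
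The prediction gap of multicalibration gradient boosting vanishes because the algorithm averages the current predictor with one that is almost as good, and a strongly convex loss rewards such averaging. This one fact gives every part of the convergence theorem.

\textbf{Limitations.} Like the original theorem, Theorem~\ref{thm:main} controls successive differences and does not assert that $f_t$ has a limit. We have not revisited the results of \citet{haimovich2026} on linear rates, rescaling, or generalization.

\appendix

\section{Proofs for Section 4}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\emph{Overview.} One inequality gives part~1, and its sum gives part~2.

\textbf{One Round.} Apply \eqref{eq:chord} with $u=f_t$, $v=f_t+h_t$ and $\tau=\eta$. Then use $V(f_t+h_t)\le V(f_t)+\epsilon_t$, which is (A3) with $\theta=0$:
\begin{equation}\label{eq:key}
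\begin{aligned}
V(f_{t+1})&\le(1-\eta)V(f_t)+\eta V(f_t+h_t)-\frac m2\,\eta(1-\eta)\|h_t\|^2\\
&\le V(f_t)+\eta\epsilon_t-\frac{m(1-\eta)}{2\eta}\|f_{t+1}-f_t\|^2 .
\end{aligned}
\end{equation}
Since $\eta\le1$, part~1 follows.

\textbf{All Rounds.} Part~2 is trivial if every gap is zero. Otherwise (A1) and (A2) force $m\le L$, so $\eta\le1/2$ under either hypothesis. Summing \eqref{eq:key} and using $1-\eta\ge1/2$ and $V(f_T)\ge0$, we get
\[
\frac{m}{4\eta}\sum_{t=0}^{T-1}\|f_{t+1}-f_t\|^2\le V(f_0)+\eta\sum_{t=0}^{T-1}\epsilon_t .
\]
This is \eqref{eq:avg}. It implies \eqref{eq:min}, because a minimum is at most an average and $\sqrt{a+b}\le\sqrt a+\sqrt b$. If $\sum_t\epsilon_t<\infty$, it shows that the squared gaps are summable, which gives (a). \qed

\subsection{Proof of Proposition~\ref{prop:all}}\label{app:all}
\emph{Overview.} We change the estimate of $V(f_t+h_t)$ that enters \eqref{eq:key}.

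\textbf{The Upper Bound.} By (A3) with $\theta=\tau\theta_t$, followed by \eqref{eq:chord},
\[
V(f_t+h_t)-\epsilon_t\le V(f_t+\tau h_t)\le(1-\tau)V(f_t)+\tau V(f_t+h_t)-\frac m2\,\tau(1-\tau)\|h_t\|^2 .
\]
Hence $V(f_t+h_t)\le V(f_t)+\frac{\epsilon_t}{1-\tau}-\frac{m\tau}{2}\|h_t\|^2$, and the first line of \eqref{eq:key} yields
\[
V(f_{t+1})\le V(f_t)+\frac{\eta\epsilon_t}{1-\tau}-\frac{m(1-\eta+\tau)}{2\eta}\|f_{t+1}-f_t\|^2 .
\]
Summing over $t<T$ and using $V(f_T)\ge0$ proves \eqref{eq:all}. For an exact oracle, let $\tau\uparrow1$.

\textbf{Optimality of the Constant.} Take $n=p=1$, $b_1\equiv1$, $V(f)=f^2/2$ and $f_0=1$, so that $m=1$. The exact oracle returns $h_t=-f_t$. Thus $f_t=(1-\eta)^t$, and
\[
\sum_{t=0}^{\infty}|f_{t+1}-f_t|^2=\frac{\eta^2}{1-(1-\eta)^2}=\frac{2}{2-\eta}\cdot\frac{\eta V(f_0)}{m}.
\]
The bound is therefore attained as $T\to\infty$. \qed

\subsection{Proof of Proposition~\ref{prop:mce}}\label{app:mce}
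\emph{Overview.} The oracle does almost as well as one gradient step in $\theta$, and by convexity the update keeps a fraction $\eta$ of that gain.

We use the descent lemma: if $V$ is $L$-smooth on $\R^n$, then $V(f+v)\le V(f)+\nabla V(f)^\top v+\frac L2\|v\|^2$ for all $f,v\in\R^n$ \citep[Lemma~1.2.3]{nesterov2004}. Put $g=n\Eh(f_t)=-B(f_t)^\top\nabla V(f_t)$ and $\theta=g/(LM^2)$. By (A3),
\[
V(f_t+h_t)-\epsilon_t\le V\big(f_t+B(f_t)\theta\big)\le V(f_t)-g^\top\theta+\frac{LM^2}{2}\|\theta\|^2=V(f_t)-\frac{\|g\|^2}{2LM^2}.
\]
Convexity now gives
\[
V(f_{t+1})\le(1-\eta)V(f_t)+\eta V(f_t+h_t)\le V(f_t)+\eta\epsilon_t-\frac{\eta n^2}{2LM^2}\|\Eh(f_t)\|^2 .
\]
Summing over $t<T$ and using $V(f_T)\ge0$ completes the proof. \qed

\end{document}
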